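# A Weak Teacher Reduces Expert Supervision to One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model of Urner, Ben-David and Shamir in which a cheap weak teacher labels a point by averaging the true labels of similar points, using a similarity function unknown to the learner. We determine how many expert labels remain necessary. Let the data follow an arbitrary distribution on the unit ball of $\mathbb R^n$, with arbitrary label noise, and let the goal be to come within $\epsilon$ of the best of all classifiers at resolution $\sigma$. In each fixed dimension, a learner without a weak teacher needs order $\sigma^{-n}\epsilon^{-2}$ expert labels. With a weak teacher the optimal number is $\tilde\Theta(\sigma^{-1}\epsilon^{-2})$, as in dimension one, and the upper bound grows only polynomially with $n$. The similarity may be any non-constant mixture of Gaussians that satisfies a mild tail condition, and we show that neither requirement can be dropped. The teacher need not be confident anywhere. For hypothesis classes that the teacher's kernel approximates, polynomially many weak labels and polylogarithmically many expert labels suffice.

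## 1 Introduction

Suppose that a trainee labels a medical image by recalling a similar case and reporting its diagnosis. The answers are reliable where similar cases agree, and close to guesses where they do not. Urner, Ben-David and Shamir [1] formalized such *weak teachers* and asked how many calls to an expert they can save. Their learner accepts the weak labels in homogeneous regions and consults the expert elsewhere. This saves a factor determined by the mass of the heterogeneous region. It saves nothing when the labels depend everywhere on distinctions finer than the trainee can make.

Yet the trainee's mistakes have a simple cause. They are all produced by one function of one variable, which says how similarity decays with distance. One may therefore hope to use the expert only to correct for this function, and to take everything else from the weak labels.

There are two obstacles. Undoing an average is very unstable, so the similarity seems to be needed to a precision far beyond what a few expert labels can estimate. Moreover, the teacher averages over an unknown data distribution, so its action is not a convolution. This paper overcomes both obstacles and shows that the resulting bound is essentially optimal.

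### 1.1 Outline of the model and results

Our learner competes with all measurable classifiers, each evaluated on inputs perturbed by Gaussian noise of scale $\sigma$ (Section 3). We assume nothing about the data distribution on the unit ball. Instead we ask that the similarity be *regular* (Section 4), which covers the Gaussian, Laplace and Cauchy kernels and their mixtures. Section 5 gives the algorithm, and Section 6 proves the following.

- **Upper bound (Theorem 1).** With enough weak labels, $\tilde O(n^4/(\sigma\epsilon^2))$ expert labels suffice for every distribution and every unknown regular similarity. For $\alpha$-Hölder label probabilities, the classical cost $\epsilon^{-2-n/\alpha}$ falls to $\epsilon^{-2-1/\alpha}$, up to logarithms (Corollary 1).
- **Hypothesis classes (Theorem 2).** Suppose a class of VC dimension $d$ is approximated by functions of kernel norm $R$. It can then be learned properly and agnostically from $\mathrm{poly}(R,d,1/\epsilon)$ weak labels and $O(\log^3(R/\epsilon)/\epsilon^2)$ expert labels.
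- **Lower bound (Theorem 3).** In every dimension $\Omega(1/(\sigma\epsilon^2))$ expert labels are necessary, even with unlimited weak labels. In dimension one, the weak teacher therefore saves essentially nothing in the worst case.
- **The conditions are needed (Theorem 4).** Without the tail condition, the cost $\sigma^{-n}\epsilon^{-2}$ returns. For a similarity that is not a Gaussian mixture, no fixed polynomial bound holds across its rescalings, even if the learner knows it.

The algorithm never estimates the similarity. It inverts every candidate similarity and treats the resulting classifiers as a hypothesis class. The instability makes this class extremely sensitive to its parameters, but its VC dimension stays small.

### 1.2 Previous work

The closest work is [1]. Under two assumptions on the data, niceness and local conservativeness, it bounds the number of expert labels by a fraction of the ordinary sample complexity. Zhang and Chaudhuri [2] allow a general weak labeler and learn a classifier that predicts where it disagrees with the expert. Both methods defer to the expert where the teacher is unreliable, and both bounds remain linear in the VC dimension. Other work obtains faster rates from weak labels through a shared representation [3], or explains how a student can outperform its teacher through convexity or expansion [4, 5]. We know of no earlier result that removes the dimension from the exponent of the expert label complexity for arbitrary distributions in this model.

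Several ingredients come from elsewhere. The benchmark is the smoothed optimum of Chandrasekaran et al. [6], here taken over all classifiers. Jang and Ye [7] use radial symmetry to make blur identification in imaging one-dimensional, in a setting with no data distribution or label budget. Our inversion step is Tikhonov regularization. Bounding the capacity of a parametrized linear solver by its algebraic degree follows [8, 9]. That Laplace transforms of probability measures have polylogarithmic metric entropy is known [10]; Lemma 3 is a version of this phenomenon with the relative error that we need. The lower bounds use Assouad's method.

## 2 Preliminaries

Let $\mathcal X$ be the closed unit ball of $\mathbb R^n$. Labels are $\pm1$, and $\mathrm{sign}(0)=1$. We write a distribution over $\mathcal X\times\{\pm1\}$ as $P=(D,q)$, where $D$ is the marginal and $q(x)=\mathbb E[y\mid x]$. The error of a classifier is
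$$\mathrm{Err}_P(h)=\tfrac12-\tfrac12\int hq\,dD,$$
and $\mathrm{opt}_H(P)$ is its infimum over a class $H$. The signed measure with density $q$ with respect to $D$ is denoted by $qD$, and $|\nu|$ is the total variation norm of a signed measure $\nu$. The vector $Z$ is standard Gaussian in $\mathbb R^n$, and $\varphi_\sigma$ is the density of $\sigma Z$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We use two standard facts [11, 8].

**(F1)** For a class of VC dimension $d$, a sample of size $O((d+\log(1/\delta))/\epsilon^2)$ estimates all errors within $\epsilon$, with probability $1-\delta$.

**(F2)** If $F(\theta,x)$ is, for each $x$, a polynomial of degree at most $r$ in $\theta\in\mathbb R^p$, then $\{\mathrm{sign}\,F(\theta,\cdot)\}$ has VC dimension $O(p\log(2r))$.

### 2.1 Similarity notions

A *profile* is a continuous non-increasing function $f:[0,\infty)\to[0,1]$ with $f(0)=1$. As in [1], it defines the similarity $s(x,y)=f(\|x-y\|)$. If $s$ is positive semidefinite, it induces a seminorm on signed measures,
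$$\|\nu\|_s^2=\iint s(x,y)\,d\nu(x)\,d\nu(y).$$
If $g$ has norm at most $R$ in the reproducing kernel Hilbert space (RKHS) of $s$, then $|\int g\,d\nu|\le R\|\nu\|_s$.

## 3 The weak teacher and the learning task

**Definition 1.** The *weak teacher* with similarity $s$ gives a point $x$ in the support of $D$ an independent random label $\tilde y\in\{\pm1\}$ with mean
$$\pi_s(x)=\frac{\int s(x,z)q(z)\,dD(z)}{\int s(x,z)\,dD(z)}.$$

This is the teacher analyzed in [1], written for $\pm1$ labels. The learner receives $M$ independent points from $D$ with weak labels. It may draw more points and ask the expert to label at most $m$ of the points it has seen, adaptively if it wishes. The expert labels according to $P$.

**Definition 2.** The *optimal error at resolution $\sigma$* is
$$\mathrm{opt}_\sigma(P)=\inf_h\Pr[h(x+\sigma Z)\ne y],$$
where the infimum is over all measurable $h:\mathbb R^n\to\{\pm1\}$.

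Put $g=(qD)*\varphi_\sigma$. Then $\Pr[h(x+\sigma Z)\neq y]=\frac12-\frac12\int hg$, so $\mathrm{opt}_\sigma(P)=\frac12-\frac12\|g\|_1$. If $h=\mathrm{sign}\,\hat g$, then $|g|\le|g-\hat g|$ wherever $h\neq\mathrm{sign}\,g$. Hence
$$\Pr[h(x+\sigma Z)\ne y]\le \mathrm{opt}_\sigma(P)+\|\hat g-g\|_1. \tag{1}$$

**Definition 3.** The *expert label complexity* $m_{\mathcal F}(n,\sigma,\epsilon,\delta)$ of a family $\mathcal F$ of profiles is the least $m$ for which some learner using $m$ expert labels has the following property. For every $f\in\mathcal F$ there is an $M_0$ such that, for all $P$ and all $M\ge M_0$, its output has error at most $\mathrm{opt}_\sigma(P)+\epsilon$ with probability at least $1-\delta$.

The learner knows neither $f$ nor $P$, and its own error is measured on unperturbed inputs.

## 4 Mildness properties of similarities

**Definition 4.** A profile is a *Gaussian mixture* if $f(r)=\int e^{-tr^2}d\mu(t)$ for a probability measure $\mu$ on $[0,\infty)$. Write $\bar\mu(t)=\mu((t,\infty))$. For $\tau\ge2$, a non-constant Gaussian mixture is *$\tau$-regular* if
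$$\bar\mu(\tau t)\le\tfrac12\bar\mu(t)\qquad\text{for all }t\ge\tau.$$
The family of $\tau$-regular profiles is denoted by $\mathcal F_\tau$.

By Schoenberg's theorem [12], the Gaussian mixtures are exactly the profiles that are positive semidefinite in every dimension. The tail condition says that the weight of very narrow components decays steadily. The family $\mathcal F_\tau$ is convex, infinite-dimensional and increasing in $\tau$. Our bounds on expert labels depend on $\tau$ only through $\log\tau$.

**Example 1.** The Gaussian profile $e^{-r^2/h^2}$ has $\mu=\delta_{1/h^2}$, and the Cauchy profile $h^2/(h^2+r^2)$ has $\bar\mu(t)=e^{-h^2t}$. Both are $\tau$-regular for $\tau\ge\max\{2,h^{-2}\}$. The Laplace profile $e^{-r/h}$ has mixing density $(2h\sqrt\pi)^{-1}t^{-3/2}e^{-1/(4h^2t)}$. Thus $e^{-1/4}\le h\sqrt{\pi t}\,\bar\mu(t)\le1$ for $t\ge h^{-2}$, and it is $\tau$-regular for $\tau\ge\max\{7,h^{-2}\}$.

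## 5 The learning algorithm

Let $S=((x_i,\tilde y_i))_{i\le M}$ be the weakly labeled sample. A univariate polynomial $v$ represents the candidate similarity $v(\|x-y\|^2)$. Let $V$ be the matrix with entries $v(\|x_i-x_j\|^2)/M$, and define
$$\hat q_v=(\mathrm{Id}+V^2)^{-1}V\,(\tilde y\circ V\mathbf 1),\qquad \nu_v=\frac1M\sum_i\hat q_v(i)\,\delta_{x_i},\qquad h_v=\mathrm{sign}(\nu_v*\varphi_\sigma).$$
Here $\circ$ is the entrywise product. The vector $\hat q_v$ is a regularized solution of $Vq=\tilde y\circ V\mathbf 1$, the sample version of Definition 1. The scale of $v$ sets the amount of regularization.

The algorithm uses a linear space $\mathcal V$ of polynomials that depends only on $n,\tau,\sigma,\epsilon$. It is specified in the proof of Theorem 1.

1. From $S$, form the class $H_S=\{h_v:v\in\mathcal V\}$.
2. Draw $\lceil(8/\epsilon)\log(3/\delta)\rceil$ independent standard Gaussian vectors $z_j$.
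3. Draw a fresh sample $T$ of $m$ points and have the expert label it.
4. Among the classifiers $x\mapsto h(x+\sigma z_j)$ with $h\in H_S$, return one with the fewest mistakes on $T$.

## 6 Analysis

Section 6.1 shows that a sufficiently accurate candidate yields a good classifier. Section 6.2 shows that a small space $\mathcal V$ contains such a candidate for every regular profile, and bounds the VC dimension of $H_S$. Section 6.3 proves the lower bounds. Throughout, $\sigma,\epsilon,\delta\in(0,1/2]$ and
$$\ell=\log\frac{n\tau}{\sigma\epsilon},\qquad \eta=\frac{\epsilon}{24},\qquad t_0=\frac{\tau}{\sigma^2}.$$

### 6.1 Undoing the teacher's averaging

We first recover $qD$ in the teacher's own seminorm, while keeping the total variation bounded.

**Lemma 1.** *Let $s$ be positive semidefinite, let $0<\lambda\le1$, and suppose that $|v(r^2)-f(r)|\le\lambda$ for $0\le r\le2$. With probability at least $1-25/(M\lambda^4)$,*
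$$\frac1M\sum_i\hat q_{v/\lambda}(i)^2\le25\qquad\text{and}\qquad\|\nu_{v/\lambda}-qD\|_s\le8\sqrt\lambda .$$
*This remains true if the weak labels have any mean $u(x)$ with $|u-\pi_s|\le\lambda$.*

*Proof.* Give $\mathbb R^M$ the inner product $\langle a,b\rangle=\frac1M\sum a_ib_i$. Let $\mathbf q=(q(x_i))_i$ and $K=(s(x_i,x_j)/M)_{ij}$. Then $\|K-V\|_{op}\le\lambda$, and the Frobenius norm satisfies $\|V\|_F\le2$. With $G=(\lambda^2\mathrm{Id}+V^2)^{-1}V$ we have $\hat q_{v/\lambda}=G(\tilde y\circ V\mathbf 1)$. Diagonalizing $V$ gives
$$\|G\|_{op}\le\frac1{2\lambda},\qquad\|VG\|_{op}\le1,\qquad\|G\|_F\le\frac2{\lambda^2},\qquad\|VG\|_F\le\frac1\lambda .$$

Write $\tilde y\circ V\mathbf 1=V\mathbf q+e+\xi$, where
$$e_i=\sum_jV_{ij}(u(x_i)-q(x_j)),\qquad \xi_i=(\tilde y_i-u(x_i))(V\mathbf 1)_i .$$
Each $e_i$ is within $3\lambda$ of $e^0_i=\frac1M\sum_js(x_i,x_j)(\pi_s(x_i)-q(x_j))$. Given $x_i$, the summands with $j\ne i$ are independent and have mean zero by Definition 1. All summands are bounded by $2$, so $\mathbb E\|e^0\|^2\le4/M$.

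Given the points, the $\xi_i$ are independent and centered, with variance at most $4$. Hence $\mathbb E\|G\xi\|^2\le16/(M\lambda^4)$ and $\mathbb E\|VG\xi\|^2\le4/(M\lambda^2)$. Finally, $\nu^0=\frac1M\sum q(x_i)\delta_{x_i}$ is an average of independent terms of seminorm at most $1$, so $\mathbb E\|\nu^0-qD\|_s^2\le1/M$.

By Markov's inequality, outside an event of probability $25/(M\lambda^4)$,
$$\|e\|\le4\lambda,\qquad\|G\xi\|\le1,\qquad\|VG\xi\|\le\lambda,\qquad\|\nu^0-qD\|_s^2\le\lambda .$$
The error vector is
$$a=\hat q_{v/\lambda}-\mathbf q=-\lambda^2(\lambda^2\mathrm{Id}+V^2)^{-1}\mathbf q+Ge+G\xi .$$
Thus $\|a\|\le1+2+1=4$, which gives the first claim. Also $\|Va\|\le\lambda/2+4\lambda+\lambda\le6\lambda$. Therefore
$$\|\nu_{v/\lambda}-\nu^0\|_s^2=\langle a,Ka\rangle\le\|a\|\,(\|Va\|+\lambda\|a\|)\le40\lambda .$$
The second claim follows because $\sqrt{40}+1\le8$. □

Next we show that a signed measure visible at resolution $\sigma$ is visible to Gaussians of every relevant width.

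**Lemma 2.** *There are integers $30\le k\le L$, depending only on $n,\tau,\sigma,\epsilon$, with $k=O(n\ell)$ and $L=O(n\ell^2/\sigma)$, such that the following holds. Let $\nu$ be a signed measure on $\mathcal X$ with $|\nu|\le1$ and $\|\nu*\varphi_\sigma\|_1\ge\eta$. Then $\mathcal E(t)=\iint e^{-t\|x-y\|^2}d\nu(x)\,d\nu(y)$ satisfies*

*(a) $\mathcal E(t)\ge2^{5-k}$ for $t_0\le t\le\tau t_0$;*

*(b) $\mathcal E(t)\ge2^{5-L}\min(t,1)^L$ for $0\le t\le t_0$.*

*Proof.* In terms of the Fourier transform of $\nu$,
$$\mathcal E(t)=\mathbb E|\hat\nu(\sqrt{2t}\,Z)|^2=(4\pi t)^{-n/2}\int|\hat\nu(\zeta)|^2e^{-\|\zeta\|^2/4t}\,d\zeta. \tag{2}$$
So $\mathcal E\ge0$, and $t^{n/2}\mathcal E(t)$ is non-decreasing. Put $t_1=1/(2\sigma)\ge1$.

*The value at $t_1^2$.* By Markov's inequality, the integral of $|\nu*\varphi_\sigma|$ outside the ball of radius $\rho=1+\sigma\sqrt{2n/\eta}$ is at most $\eta/2$. The Cauchy–Schwarz inequality on this ball gives
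$$\mathcal E(t_1^2)=(4\pi\sigma^2)^{n/2}\|\nu*\varphi_\sigma\|_2^2\ge(4\pi\sigma^2)^{n/2}\frac{\eta^2}{4(2\rho)^n}\ge e^{-A},$$
where $A=Cn\ell\ge n$. Since $t_1^2\le t_0$ and $\tau t_0\le e^{2\ell}$, monotonicity gives $\mathcal E(t)\ge e^{-n\ell-A}$ on $[t_0,\tau t_0]$. This proves (a).

*The value at $t_1$.* We have $\Pr[\|Z\|^2>12A]\le2^{n/2}e^{-3A}\le\frac12e^{-A}$ and $|\hat\nu|\le1$. So the region $\|\zeta\|^2\le24At_1^2$ contributes at least $\frac12e^{-A}$ to (2) at $t=t_1^2$. On this region, the Gaussian weight for $t_1$ is at least $e^{-6At_1}$ times the weight for $t_1^2$. Hence $\mathcal E(t_1)\ge\frac12e^{-7At_1}$.

*Small $t$.* Let $0<t\le1$ and $J=\lceil30At_1\rceil$. Interpolate $\mathcal E$ at the $J$ nodes $\frac t2(1+i/J)$, $1\le i\le J$, and evaluate the interpolant at $t_1$. By monotonicity, $0\le\mathcal E\le2^{n/2}\mathcal E(t)$ at the nodes. Since $\|x-y\|^2\le4$, we have $|\mathcal E^{(J)}|\le4^J$ on $[0,\infty)$. The interpolation error is therefore at most
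$$(4t_1)^J/J!\le e^{-J}\le\tfrac14e^{-7At_1}.$$
The absolute values of the Lagrange weights sum to at most
$$\sum_{i=1}^J\frac{(2Jt_1/t)^{J-1}}{(i-1)!\,(J-i)!}=\frac{(4Jt_1/t)^{J-1}}{(J-1)!}\le\Big(\frac{4et_1}{t}\Big)^J .$$
Thus $\frac14e^{-7At_1}\le2^{n/2}(4et_1/t)^J\mathcal E(t)$, and so $\mathcal E(t)\ge t^Je^{-CJ\ell}$. For $1\le t\le t_0$, monotonicity gives $\mathcal E(t)\ge e^{-n\ell}\mathcal E(1)$. Taking $L=\lceil CJ\ell\rceil$ with $C$ large proves (b). □

### 6.2 Sample complexity analysis

The bound in Lemma 2(b) vanishes as $t\to0$. We therefore need an approximation whose error vanishes at the same rate.

**Lemma 3.** *For integers $L\ge30$ and $I\ge1$ there is a linear space $\mathcal V_{L,I}$ of dimension at most $L(I+1)$, consisting of polynomials of degree at most $2^{I+5}+2L$, with the following property. For every Gaussian mixture $f$, some $v\in\mathcal V_{L,I}$ satisfies*
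$$\sup_{0\le r\le2}|v(r^2)-f(r)|\le2^{2-L}\int\min(t,1)^L\,d\mu(t)+\bar\mu(2^I).$$

*Proof.* We approximate $e^{-tz}$ on $0\le z\le4$ for each $t$, and then integrate over $\mu$. For $t>2^I$ use the zero function. For $t\le1$ use the first $L$ Taylor terms, with error at most $(4t)^L/L!\le2^{-L}t^L$.

For $a<t\le2a$ with $a\in\{1,2,4,\dots,2^{I-1}\}$, write
$$e^{-tz}=e^{-2az}\sum_{j\ge0}\frac{((2a-t)z)^j}{j!}.$$
The $j$th term is at most $e^{-2az}(az)^j/j!\le2^{-j}$, so keeping only $j<L$ costs at most $2^{1-L}$. Now replace $e^{-2az}$ by the polynomial $T_a(z)$ formed by its first $N=64a+L$ Taylor terms. This costs at most $e^{4a}(8a)^N/N!\le e^{4a-N}\le2^{-L}$.

All the approximants lie in the span of the polynomials $z^j$ and $z^jT_a(z)$ with $j<L$. □

Large degrees do little harm, because they enter the VC dimension only through a logarithm.

**Lemma 4.** *Let $\mathcal V$ have dimension $p$ and consist of polynomials of degree at most $N$, where $N\ge1$. For every sample $S$, of any size, $H_S$ has VC dimension $O(pn\log(2N+1))$.*

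*Proof.* Let $U\subseteq\mathbb R^M$ be the space of evaluation vectors at $x_1,\dots,x_M$ of $n$-variate polynomials of degree at most $2N$. Its dimension $r$ is at most $(2N+1)^n$. Every matrix $V$ is symmetric and has its columns in $U$. So $V=QWQ^\top$, where the columns of $Q$ are a fixed Euclidean orthonormal basis of $U$, and the symmetric $r\times r$ matrix $W$ is linear in $v$. Then
$$\hat q_v=Q(\mathrm{Id}+W^2)^{-1}WQ^\top(\tilde y\circ V\mathbf 1).$$
By Cramer's rule, the entries of $\det(\mathrm{Id}+W^2)\,\hat q_v$ are polynomials of degree at most $2r$ in the coordinates of $v$. The determinant is positive, and $(\nu_v*\varphi_\sigma)(x)$ is linear in $\hat q_v$. Hence $h_v(x)$ is the sign of such a polynomial, and (F2) applies. □

**Theorem 1.** *For all $n\ge1$ and $\tau\ge2$,*
$$m_{\mathcal F_\tau}(n,\sigma,\epsilon,\delta)=O\!\left(\frac{n^4\ell^6}{\sigma\epsilon^2}+\frac{\log(1/\delta)}{\epsilon^2}\right).$$
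*The algorithm of Section 5 attains this bound for every $P$ once $M\ge75/(\delta\lambda^4)$, where, with $k,L$ from Lemma 2,*
$$\lambda=2^{2-L}\int_{[0,t_0]}\min(t,1)^L\,d\mu(t)+2^{3-k}\,\bar\mu(t_0).$$

*Proof.* Since $f$ is not constant, $0<\lambda\le1$. Take $\mathcal V=\mathcal V_{L,I}$ with $I=\lceil\log_2(\tau^kt_0)\rceil=O(n\ell^2)$. Regularity gives $\bar\mu(2^I)\le2^{-k}\bar\mu(t_0)$. Since $2^{2-L}+2^{-k}\le2^{3-k}$, Lemma 3 provides $v\in\mathcal V$ with $|v(r^2)-f(r)|\le\lambda$ on $[0,2]$.

By Lemma 1, with probability at least $1-\delta/3$ the measure $\nu=(\nu_{v/\lambda}-qD)/6$ satisfies $|\nu|\le1$ and $\|\nu\|_s^2<2\lambda$. Suppose that $\|\nu*\varphi_\sigma\|_1\ge\eta$. Regularity gives $\mu((t_0,\tau t_0])\ge\frac12\bar\mu(t_0)$, so Lemma 2 yields
$$\|\nu\|_s^2=\int\mathcal E\,d\mu\ge2^{5-L}\int_{[0,t_0]}\min(t,1)^L\,d\mu+2^{4-k}\bar\mu(t_0)\ge2\lambda,$$
a contradiction. Hence $\|(\nu_{v/\lambda}-qD)*\varphi_\sigma\|_1<6\eta=\epsilon/4$.

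As $\mathcal V$ is linear, $h=h_{v/\lambda}$ belongs to $H_S$. By (1), the random variable $X=\mathrm{Err}_P(h(\cdot+\sigma Z))$ has mean at most $\mathrm{opt}_\sigma(P)+\epsilon/4$. Markov's inequality gives $\Pr[X\le\mathbb EX+\epsilon/4]\ge\epsilon/8$. So with probability at least $1-\delta/3$, some classifier considered in Step 4 has error at most $\mathrm{opt}_\sigma(P)+\epsilon/2$.

By Lemmas 3 and 4, each shifted copy of $H_S$ has VC dimension
$$O\big(LI\cdot n(I+\log L)\big)=O(n^4\ell^6/\sigma).$$
By (F1) and a union bound over the shifts, with probability at least $1-\delta/3$ Step 4 loses at most a further $\epsilon/2$. □

**Corollary 1.** *Let the teacher have an unknown profile in $\mathcal F_\tau$, and let $D$ be arbitrary.*

*(a) If $|q(x)-q(x')|\le\|x-x'\|^\alpha$ for a fixed $0<\alpha\le1$, then $\tilde O(n^{9/2}\epsilon^{-2-1/\alpha})$ expert labels suffice to come within $2\epsilon$ of the Bayes error.*

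*(b) If the labels are deterministic and the two classes are at distance at least $\gamma\in(0,1]$, then $\tilde O(n^{9/2}/(\gamma\epsilon^2))$ expert labels suffice for error $2\epsilon$.*

*Proof.* For (a), extend $q$ to $\mathbb R^n$ by composing it with the projection onto $\mathcal X$. Perturbing the input of $\mathrm{sign}\,q$ raises its error by at most $\mathbb E\|\sigma Z\|^\alpha\le(\sigma\sqrt n)^\alpha$. Take $\sigma=\epsilon^{1/\alpha}/\sqrt n$. For (b), the classifier that returns the nearer class errs only if $\|\sigma Z\|\ge\gamma/2$. Take $\sigma=c\gamma/\sqrt{n+\log(1/\epsilon)}$. □

Without weak labels, the minimax sample size for (a) is of order $\epsilon^{-2-n/\alpha}$ [13]. We now turn to the goal considered in [1], which is to compete with a given class.

**Theorem 2.** *Let $H$ have VC dimension $d$, and let $R\ge1$. There is a learner that uses $\mathrm{poly}(R,d,1/\epsilon,1/\delta)$ weak labels and*
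$$O\!\left(\frac{\log\tau\,\log^3(R/\epsilon)+\log(1/\delta)}{\epsilon^2}\right)$$
*expert labels, with the following guarantee. Suppose that $f\in\mathcal F_\tau$, and that every $h\in H$ is within $\epsilon/24$ in $L^2(D)$ of a function $g_h$ of norm at most $R$ in the RKHS of $s$. Then, for every $q$, with probability at least $1-\delta$ the learner returns a member of $H$ with error at most $\mathrm{opt}_H(P)+\epsilon$.*

*Proof.* Put $\lambda=(\eta/8R)^2$. Apply Lemma 3 with $L=O(\log(1/\lambda))$ and $I=\lceil(L+1)\log_2\tau\rceil$, so that $\bar\mu(2^I)\le2^{-L}$. Every profile in $\mathcal F_\tau$ is then within $\lambda/2$ of a space of dimension $p=O(\log\tau\log^2(1/\lambda))$. In the supremum norm on $[0,4]$, the ball of radius $2$ in this space has a $\lambda/2$-net of size at most $(9/\lambda)^p$. For each $v$ in the net, the learner picks $h\in H$ maximizing $\int h\,d\nu_{v/\lambda}$. It returns the candidate with the fewest mistakes on the expert's sample.

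Symmetrization and contraction [14] bound the expected largest difference between the empirical and true means of $(h-g)^2$, over $h\in H$ and $g$ of RKHS norm at most $R$, by $O(R(R+\sqrt d)/\sqrt M)$. So for polynomial $M$, with probability $1-\delta/3$, every $h-g_h$ has empirical $L^2$ norm at most $2\eta$.

Some $v$ in the net satisfies the hypothesis of Lemma 1, whose conclusion holds with probability $1-\delta/3$. Splitting $h=g_h+(h-g_h)$ gives, for all $h\in H$,
$$\Big|\int h\,d(\nu_{v/\lambda}-qD)\Big|\le8R\sqrt\lambda+5\cdot2\eta+\eta=12\eta .$$
The candidate for this $v$ thus has error at most $\mathrm{opt}_H(P)+\epsilon/2$. Hoeffding's inequality and a union bound over the net finish the proof. □

**Example 2.** Let $D$ be uniform on $\{\pm n^{-1/2}\}^n$. On this set, with $\theta=e^{-4t/n}$ and parities $\chi_B$,
$$e^{-t\|x-y\|^2}=\sum_{B\subseteq[n]}\Big(\frac{1+\theta}2\Big)^{n-|B|}\Big(\frac{1-\theta}2\Big)^{|B|}\chi_B(x)\chi_B(y).$$
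So for any fixed regular profile, a polynomial of degree $j\ge1$ and $L^2(D)$ norm at most $1$ has RKHS norm $n^{O(j)}$. Monotone Boolean functions have total influence at most $\sqrt n$, so degree $O(\sqrt n/\epsilon^2)$ suffices for them. For small fixed $\epsilon$, they are therefore agnostically learnable from $\tilde O(n^{3/2})$ expert labels. Without a weak teacher, $2^{\Omega(\sqrt n)}$ queries are needed [15].

**Discussion.** The weak sample is large. Since $1-f(1)\le\int\min(t,1)\,d\mu$, Jensen's inequality gives $\lambda\ge((1-f(1))/2)^L$ in Theorem 1. So $\exp(\tilde O(n/\sigma))/\delta$ weak labels suffice whenever $f(1)\le1/2$. For a Laplace profile with $\tau^{-1/2}\le h\le1$, the second term of $\lambda$ reduces this to $(n\tau/(\sigma\epsilon))^{O(n)}/\delta$. The weak sample in [1] is also exponential in $n$. By Lemma 1, both theorems tolerate a teacher whose mean deviates from $\pi_s$ by at most $\lambda$. They do not cover the thresholded teachers also proposed in [1], and we make no claim of computational efficiency.

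### 6.3 Lower bounds

Each lower bound exhibits many labelings that produce exactly the same weak teacher. The bounds therefore hold even for a learner that is given $D$ and the values of $\pi_s$ on its support.

**Lemma 5.** *Fix $D$. For $\omega\in\{\pm1\}^d$, let $P_\omega=(D,q^\omega)$ and $f^\omega\in\mathcal F$ be such that the weak teachers all agree on the support of $D$. Suppose that, for all $\omega$ and all classifiers $h$,*
$$\mathrm{Err}_{P_\omega}(h)-\mathrm{opt}_\sigma(P_\omega)\ge a(\omega)-\frac1d\sum_{l=1}^d\omega_l\,g_l(h),$$
*where $|g_l|\le1$ and $a(\omega)$ has mean at least $\alpha>0$ over uniform $\omega$. Then $m_{\mathcal F}(n,\sigma,\epsilon,\delta)\ge\alpha^4d/(128\epsilon^2)$ for all $\epsilon,\delta\le\alpha/4$.*

*Proof.* Multiply every $q^\omega$ by $\kappa=4\epsilon/\alpha\le1$. The weak teachers still agree. Each excess error is multiplied by $\kappa$, and is now at most $\kappa$. A successful learner therefore has expected excess error at most $\epsilon+\delta\kappa\le\kappa\alpha/2$.

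Let $\omega$ be uniform. Only the expert's answers carry information about $\omega$. Each carries at most $\kappa^2$ nats, since this bounds its divergence from a fair coin. The bits $\omega_l$ are independent, so their mutual informations $I_l$ with the transcript sum to at most $m\kappa^2$. Pinsker's inequality gives $\mathbb E[\omega_lg_l(h)]\le\sqrt{2I_l}$ for the output $h$. The expected excess error is thus at least $\kappa(\alpha-\sqrt{2m\kappa^2/d})$. Comparing the two bounds proves the claim. □

We check the hypothesis as follows. Suppose $\mathbb R^n$ is divided into cells, $q$ is constant on the support within each cell, and adding $\sigma Z$ moves each support point out of its cell with probability at most $\gamma$. Labeling each cell by the sign of $q$ shows that, for any subset $A$ of the support,
$$\mathrm{Err}_P(h)-\mathrm{opt}_\sigma(P)\ge\frac12\int_A(|q|-hq)\,dD-\gamma. \tag{3}$$

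The main construction hides an oscillating labeling of a short segment by a tiny change of the profile.

**Lemma 6.** *There is an absolute constant $0<\rho<1/4$ with the following property. Let $J\ge1$, $N=4J+1$, $\Delta=\rho/(2J)$, and $x_i=i\Delta$ for $|i|\le2J$. Let $D$ give mass $1/2$ to the point $-1$ and mass $1/(2N)$ to each $x_i$. Suppose that $|q_i|\le1/2$ and $\sum_iq_ix_i^j=0$ for $0\le j<J$. Then there are $a\in[3/4,5/4]$ and $f\in\mathcal F_2$ such that, with $q(x_i)=q_i$ and $q(-1)=a$, the function $\pi_s$ on the support of $D$ does not depend on $(q_i)$.*

*Proof.* Let $b_l=1+l/(2N)$ for $1\le l\le2N$, and let
$$f_0(r)=\frac1{2N}\sum_l\frac{b_l}{b_l+r^2}.$$
This function is analytic and bounded by $4/3$ on the strip $|\mathrm{Im}\,r|\le1/2$. Define
$$g(x)=f_0(1+x),\qquad W(x)=\frac1N\sum_if_0(x-x_i),\qquad e(x)=\frac1N\sum_iq_if_0(x-x_i),$$
$$u(x)=\frac{g(x)}{g(x)+W(x)},\qquad u_*=\Big(1+\frac1N\sum_ig(x_i)\Big)^{-1}\in[1/2,1].$$
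We will arrange that $\pi_s(x_i)=u(x_i)$ and $\pi_s(-1)=u_*$.

We have $f_0(0)=1$ and $f_0(1)\in[1/2,2/3]$, and $f_0'$ is bounded by an absolute constant on $|\mathrm{Im}\,r|\le1/4$. So there is an absolute $r_0\le1/12$ such that, whenever $\rho\le r_0$, the function $u$ is analytic with $|u|\le1/2$ on the disc $|x|\le r_0$. For $|\mathrm{Im}\,x|\le1/4$, the $j$th Taylor coefficient of $y\mapsto f_0(x-y)$ is at most $\frac43\cdot4^j$ in absolute value. The vanishing moments then give
$$|e(x)|\le\beta:=(4\rho)^J .$$
Take $\rho\le r_0/6$ small enough that $\beta\le1/28$.

*The required values of the profile.* We look for $f$ that equals $f_0$ at all distances $|x_i-x_j|$ and satisfies $f(1+x_i)=g(x_i)+G(x_i)$, where
$$G(x)=-\frac{(a-1)g(x)+e(x)}{a-u(x)}.$$
For such an $f$, the value $\pi_s(x_i)$ is $((g+G)a+e)/(g+G+W)$ evaluated at $x_i$. This equals $u(x_i)$, because $uW=g(1-u)$. The remaining condition $\pi_s(-1)=u_*$ reads
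$$(a-1)+e(-1)+\frac1N\sum_i\big((a-1)g(x_i)+e(x_i)\big)\frac{u_*-q_i}{a-u(x_i)}=0 .$$
For $|a-1|\le1/4$ the last fraction lies in $[0,6]$, and $g(x_i)>0$. So the left side is nonnegative at $a=1+7\beta$ and nonpositive at $a=1-7\beta$. Fix a root $a$ between these values. Then $|G|\le42\beta$ on $|x|\le r_0$.

*Realizing these values.* Put
$$Q(z)=\prod_{l=1}^{2N}(z+b_l),\qquad Y(z)=\prod_{j=0}^{N-1}(z-j^2\Delta^2).$$
The function $G(\sqrt z-1)Q(z)/Y(z)$ is analytic and bounded by $C^N\beta$ on $|z-1|\le r_0$, and is real for real $z$. Let $X$ be the polynomial of degree less than $N$ that interpolates it at the points $(1+x_i)^2$, which lie within $r_0/2$ of $1$. By Cauchy's estimates, the divided differences of order $j$ are at most $(2/r_0)^jC^N\beta$. Newton's formula gives $|X|\le C^N\beta$ on $[-2,-1]$.

Since $\deg(XY)<2N$, there is a partial fraction expansion
$$\frac{X(z)Y(z)}{Q(z)}=\sum_lc_l\frac{b_l}{b_l+z},\qquad c_l=\frac{X(-b_l)Y(-b_l)}{b_l\,Q'(-b_l)} .$$
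Here $|Y(-b_l)|\le3^N$ and
$$|Q'(-b_l)|=\frac{(l-1)!\,(2N-l)!}{(2N)^{2N-1}}\ge(2e)^{-2N}.$$
Thus $|c_l|\le C^N(4\rho)^J$, with $C$ independent of $\rho$. As $N\le5J$, a small absolute $\rho$ ensures $|c_l|\le1/(2N)$ for every $J$.

The function $f(r)=f_0(r)+(XY/Q)(r^2)$ has the required values, including $f(0)=1$. It is a convex combination of the Cauchy profiles $b_l/(b_l+r^2)$, so it lies in $\mathcal F_2$. □

**Theorem 3.** *There is an absolute $c>0$ such that, for all $n\ge1$, $\tau\ge2$ and $\sigma,\epsilon,\delta\le c$,*
$$m_{\mathcal F_\tau}(n,\sigma,\epsilon,\delta)\ge\frac{c}{\sigma\epsilon^2}.$$

*Proof.* We first build a high-pass filter from a Bernstein polynomial, a standard device in filter design. With $y=\sin^2(\theta/2)$, let
$$\Psi(\theta)=\sum_{j=0}^J\binom Jjy^j(1-y)^{J-j}\Big(\frac{2j}J-1\Big)_+ .$$
This is an even trigonometric polynomial of degree at most $J$. Denote its Fourier coefficients by $\psi(j)$. It vanishes to order greater than $J$ at $0$, so $\psi$ annihilates polynomials of degree less than $J$. Bernstein polynomials preserve Lipschitz constants, so $|\Psi'|\le1$. Together with $0\le\Psi\le1$, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_j|\psi(j)|\le1+\pi/\sqrt3\le3$. Jensen's inequality gives $\Psi(\theta)\ge(-\cos\theta)_+$, so $\psi(0)\ge1/\pi$.

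Let $d=2J+1$ and
$$q_i=\frac16\sum_{|l|\le J}\omega_l\,\psi(i-l).$$
Apply Lemma 6 on the first coordinate axis, and divide the resulting $q$ by $2$ so that it takes values in $[-1,1]$. The weak teachers agree for all $\omega$.

Take $J=\lfloor c/\sigma\rfloor$ with $c$ so small that the Voronoi cells of the support have $\gamma\le(2\sigma/\Delta)^2\le1/2000$. By (3), the excess error is at least
$$\frac1{8N}\sum_i|q_i|-\gamma-\frac1d\sum_l\omega_l\cdot\frac d{48N}\sum_ih(x_i)\psi(i-l).$$
For $|i|\le J$ we have $\mathbb E|q_i|\ge\mathbb E[\omega_iq_i]\ge1/(6\pi)$. Since $N/2\le d\le N$, Lemma 5 applies with $\alpha=1/400$. □

Finally, we show that both parts of Definition 4 are needed.

**Theorem 4.**

*(a) Let $\mathcal G$ be the family of all non-constant Gaussian mixtures. If $\sigma\sqrt n,\epsilon,\delta\le c$, then*
$$m_{\mathcal G}(n,\sigma,\epsilon,\delta)\ge\Big(\frac c{\sigma\sqrt n}\Big)^n\frac1{\epsilon^2}.$$
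*In particular, this bound holds for learners with no weak teacher.*

*(b) Let $f$ be a profile that is not a Gaussian mixture. For every $j$ there is a rescaling $f_j(r)=f(a_jr)$ such that $m_{\{f_j\}}(n,1/n,1/16,1/16)=\Omega(n^j)$ as $n\to\infty$.*

For comparison, every rescaling of a regular profile is regular, so Theorem 1 bounds the quantity in (b) by $\tilde O(n^5)$ for such profiles. Part (b) applies to the non-constant "landfill" profiles of [1], because non-constant Gaussian mixtures are strictly decreasing.

*Proof of (a).* Choose $K=4d$ centers in the ball of radius $1/2$, at mutual distance at least $C\sigma\sqrt n$, with $d\ge(c/(\sigma\sqrt n))^n$. Near each center we place a tiny finite cluster carrying mass $1/K$ uniformly.

Let $B=3K$. Choose successively finer partitions $\Pi_1,\dots,\Pi_K$, where $\Pi_j$ splits cluster $i$ into $B^j$ equal parts if $i\ne j$ and into $B^{j-1}$ equal parts if $i=j$. The parts of $\Pi_K$ are the individual points.

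Let $q^*$ equal $1/2$ on the first $2d$ clusters. Pair the others, and give the $l$th pair the values $\omega_l/16$ and $-\omega_l/16$. Then $\int q^*dD=1/4$. Set $a_i=1$, $2$ or $2/3$ according as the value $q_i^*$ on cluster $i$ is $1/2$, $1/16$ or $-1/16$. The system
$$\sum_jc_j+(B-1)c_i=a_i\qquad(1\le i\le K)$$
has a positive solution, since it forces $\sum_jc_j=\sum_ia_i/(K+B-1)<2/3$. Consider the similarity
$$s^*(x,y)\ \propto\ 1+\sum_jc_jKB^j\,\mathbb 1[x\text{ and }y\text{ share a part of }\Pi_j].$$
Its average of $q^*$ on cluster $i$ is $(1/4+a_iq_i^*)/(1+a_i)$. This is $3/8$ on the first $2d$ clusters and $1/8$ on the others, for every $\omega$. Call this function $u$.

Number the parts of each $\Pi_j$, and let $\iota_j(x)$ be the number of the part containing $x$. Place $x$ at its center plus $\sum_j\xi^j\iota_j(x)$ times a fixed unit vector. As $\xi\to0$, the Gaussian $\exp(-\xi^{-2j-1}\|x-y\|^2)$ tends to the $j$th indicator above. So $s^*$ is a limit of similarities $s^\xi$ with profiles in $\mathcal G$.

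The matrix of $s^*$ is positive definite, because $\Pi_K$ consists of singletons. Hence for small $\xi$ there is a unique $q^\omega$ whose $s^\xi$-average is exactly $u$, and it tends to $q^*$. Fix $\xi$ so that $\|q^\omega-q^*\|_\infty\le1/256$ for all $\omega$. Replacing $q^*$ by $q^\omega$ then changes excess errors by at most $1/256$.

Apply (3) to $q^*$, with the Voronoi cells of the centers and with $A$ the union of the paired clusters. We have $\frac12\int_A|q^*|\,dD=1/64$, and $\gamma\le1/256$ for large $C$ and small $\xi$. Lemma 5 applies with $\alpha=1/128$.

*Proof of (b).* Let $F(z)=f(\sqrt z)$ and
$$A_j(b,h)=\sum_{i=0}^j(-1)^i\binom jiF(b+ih).$$
Bernstein's theorem [16] states that a profile with $A_j(b,h)\ge0$ for all $j\ge1$ and $b,h>0$ is a Gaussian mixture. So some $A_j$ takes a negative value. Then $A_{j+1}$ does too, since otherwise $A_j(b,h)\ge A_j(b+ih,h)\to0$ as $i\to\infty$. We may thus fix an arbitrarily large $j$ and $b,h>0$ with $A_j(b,h)<0$.

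For a large integer $B$, the continuous function
$$\Lambda(t)=A_j(0,th)+(B-1)A_j(tb,th)$$
is negative at $t=1$. It tends to $1-F(\infty)>0$ as $t\to\infty$. Fix a zero $t$.

Let $r=\lfloor(n-B)/j\rfloor$, and write $e_i$ for standard basis vectors. Let $D$ be uniform on the points
$$\Big(\tfrac{\sqrt{th}}2\zeta_1e_{i_1},\ \dots,\ \tfrac{\sqrt{th}}2\zeta_je_{i_j},\ \sqrt{tb/2}\;e_{i_0}\Big)\in(\mathbb R^r)^j\times\mathbb R^B,$$
where $\zeta\in\{\pm1\}^j$, $i_1,\dots,i_j\in[r]$ and $i_0\in[B]$. Give such a point the label $q^\omega=\omega_{i_1\dots i_j}\zeta_1\cdots\zeta_j$, so that $d=r^j$.

Consider $\sum_yF(\|x-y\|^2)q^\omega(y)$. If the tuple $(i_1,\dots,i_j)$ of $y$ differs from that of $x$ in some block, then flipping the sign of $y$ in that block preserves the distance and reverses the label. These terms therefore cancel. The remaining terms sum to $\Lambda(t)q^\omega(x)=0$. So the weak teacher is a fair coin for every $\omega$.

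The points have a common norm $a_j$, and their minimum distance is bounded below, both independently of $n$. Divide them by $a_j$ and use the profile $f_j$. With $\sigma=1/n$, the Voronoi cells have $\gamma\to0$. By (3), Lemma 5 applies with $\alpha=1/4$ for large $n$. □

## 7 Concluding remarks

In each fixed dimension, Theorems 1 and 3 determine the expert label complexity for regular averaging teachers up to logarithmic factors. The expert pays only for the learner's ignorance of the profile, a function of one variable.

Several questions remain. We have not determined the best polynomial dependence on $n$. The proof of Theorem 3 uses noisy labels, so the margin setting of Corollary 1(b) might allow a smaller bound. It would also be valuable to find an algorithm that runs in time polynomial in the weak sample size, and to understand how the number of expert labels grows as the teacher departs further from exact averaging.
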